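# The log-determinant relaxation of a spin glass is local on every graph of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The log-determinant relaxation of Wainwright and Jordan couples all variables of an Ising model, however sparse its graph. We ask whether it makes use of this global reach, and show that for spin glasses it does not. Suppose that the couplings are bounded, independent and symmetrically distributed, and that there is no external field. Then on every $n$-node graph of bounded degree, a feasible point within $\varepsilon n$ of the optimum can be computed from neighborhoods whose radius does not depend on $n$. This holds at every temperature, including the semidefinite program obtained at temperature zero. It remains true when consistency is imposed on all triplets of nodes, or on all subsets of any fixed size. No assumption is made on cycles or expansion. The main step shows that von Neumann regularization of strength $\eta$ changes the expected optimum by $O(\eta^{1/3}n)$, in place of the worst-case bound $\eta n\log n$. For repulsive couplings these conclusions fail.

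**Keywords:** Ising model; spin glass; determinant maximization; semidefinite constraints; local algorithm; gauge symmetry.

## 1 Introduction

A fixed number of sum-product iterations uses only a bounded neighborhood of each node. The log-determinant relaxation of Wainwright and Jordan [14] is very different. It is posed on the complete graph, with a determinant of order $n$, a semidefinite constraint, and linear constraints on all pairs or triplets of nodes. Its authors tested it on fixed graphs with random couplings, including "mixed" couplings drawn from a symmetric law. It is natural to ask whether, on such problems, the relaxation uses any information that a local computation lacks.

On a grid the answer is easy, since deleting a small fraction of the edges leaves pieces of bounded size. This argument fails on expanders, and the results known to us there concern the basic semidefinite program on special families of graphs. Montanari and Sen [12] determined its value on random regular graphs, where a local construction is optimal. Fan and Montanari [6] asked whether local algorithms solve semidefinite programs on broad classes of random graphs, and came within a factor $8/9$ for Erdős–Rényi graphs. The closest work is that of Musipatla et al. [13], who found the value for random signed lifts by matching a local construction with a spectral bound. Random signings of a fixed regular graph are also understood when its short cycles are far apart [11]. All of these results rest on eigenvalue estimates that need the graph to be random or nearly a tree.

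This paper removes every assumption on the graph other than bounded degree. Our main result (Theorem 2) gives one local rule that nearly solves the relaxation for all such graphs and all mixed couplings. It covers positive temperatures, and consistency constraints on all subsets of a fixed size. As a consequence, the optimal value per node converges along every locally convergent sequence of graphs.

The proof regularizes the problem with the von Neumann entropy, a standard device [e.g., 1, 8] whose worst-case cost includes a factor $\log n$. Lindsey [8] observed empirically that a fixed regularization strength gives a size-independent approximation ratio on sparse random graphs. Theorem 1 removes the factor $\log n$ for spin glasses. It shows that the top of the spectrum of the optimizer is insensitive to the couplings, whereas gauge symmetry forces any long-range quantity to be sensitive. The second principle comes from Chatterjee's work on disorder chaos [4]; see also [5].

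## 2 Problem set-up

Let $G=(V,E)$ have $n$ nodes and degrees at most $\Delta$, where $\Delta\ge2$. For $\theta\in[-1,1]^E$, let $\Phi(\theta)$ be the log partition function of the model on $\{-1,+1\}^V$ with weights $\exp\{\sum_{(s,t)\in E}\theta_{st}x_sx_t\}$. We call random couplings *mixed* if they are independent and each $\theta_e$ has the same law as $-\theta_e$. They need not be identically distributed.

### 2.1 The relaxation

Let $\mathcal E$ be the set of positive semidefinite $V\times V$ matrices with unit diagonal. A matrix indexed by $S\subseteq V$ is *realizable* if it equals $\mathbb E[\mathbf x\mathbf x^T]$ for a random $\mathbf x\in\{-1,+1\}^S$. For $k\ge2$, define

$$\mathrm{OUT}_k=\{M\in\mathcal E \mid \text{the principal submatrix } M_S \text{ is realizable whenever } |S|\le k\}.$$

For a temperature $\tau\in[0,1]$, set

$$f(M)=\sum_{(s,t)\in E}\theta_{st}M_{st}+\frac\tau2\log\det(I+3M),\qquad L(\theta)=\max_{M\in\mathrm{OUT}_k}f(M).\tag{1}$$

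This is the relaxation of [14]. Indeed, with no external field, their concave problem is invariant under negating all first moments, so these can be set to zero. Their bound then reads

$$\tau\,\Phi(\theta/\tau)\le L(\theta)+\frac{\tau n}{2}\log\frac{\pi e}{6}.$$

Their experiments use $k=2$, and their triplet constraints give $k=3$. The case $\tau=0$, $k=2$ is the Goemans–Williamson relaxation [7]. Temperatures above one are covered by scaling down $\theta$. By Hadamard's inequality,

$$f(M)-f(I)\le|E|\le\Delta n/2\qquad\text{for all }M\in\mathcal E.\tag{2}$$

We use the following facts, which are proved in Appendix A.

- **(R1)** Realizability is preserved by convex combinations and direct sums.
- **(R2)** A symmetric matrix with unit diagonal and $\sum_{s<t}|M_{st}|\le1$ is realizable.
- **(R3)** For each $S$ there is a finite set $\mathcal B_S$ of symmetric zero-diagonal matrices such that a symmetric unit-diagonal $M$ is realizable if and only if $\langle B,M\rangle\le1$ for all $B\in\mathcal B_S$. These sets are invariant under relabeling nodes and under conjugation by diagonal sign matrices.

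### 2.2 Local rules

A *rule* assigns a $V\times V$ matrix $Z$, measurably, to every input $(G,\theta)$ as above. It is *local* if there is a constant $R$ such that, on all inputs:

- $|Z_{st}|\le R$, and $Z_{st}=0$ whenever $\operatorname{dist}(s,t)>R$;
- row $s$ is determined, independently of node labels, by the ball of radius $R$ around $s$ and the couplings in it.

Local rules have bounded operator norm, and are closed under sums, products and transposes.

### 2.3 Matrix functions

We need three standard facts [3].

- **(M1)** Let $h$ be $C^1$ and let the symmetric matrix $Z$ have eigenvalues $c_i$. In an eigenbasis of $Z$, the derivative of $h(Z)$ in direction $Y$ has entries $\frac{h(c_i)-h(c_j)}{c_i-c_j}Y_{ij}$. Difference quotients at equal arguments are always read as limits.
- **(M2)** For symmetric matrices, $\|h(Z)-h(Z')\|_F\le\operatorname{Lip}(h)\|Z-Z'\|_F$.
- **(M3)** The ordered singular values of $U$ and $U'$ are at Euclidean distance at most $\|U-U'\|_F$.

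## 3 Dimension-free regularization

In this section we replace the linear constraints on nearby nodes by a smooth penalty, and bound the cost of adding an entropy term. Constraints on distant nodes are restored in Section 4.

### 3.1 The regularized problem

Fix a convex $C^2$ function $p$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has bounded first and second derivatives. Given $r\ge1$ and $\kappa\ge0$, let

$$P(M)=\kappa\sum_S\sum_{B\in\mathcal B_S}p\big(\langle B,M_S\rangle-1\big).$$

Here $S$ ranges over the sets of at most $k$ nodes with pairwise distances at most $r$, which we call *$r$-clusters*. The penalty is convex and nonnegative, and it vanishes on $\mathrm{OUT}_k$.

Throughout, $K$ denotes a constant that depends only on $(\Delta,k,r,\kappa)$ and may change from line to line. Let $\mathcal S$ be the space of symmetric matrices supported on pairs at distance at most $r$, so that $\dim\mathcal S\le Kn$. Each node lies in at most $K$ clusters. Hence $\nabla P$ lies in $\mathcal S$, has zero diagonal, and has absolute row sums at most $K$. The Hessian $H$ of $P$ is positive semidefinite, has norm at most $K$, and has range in $\mathcal S$.

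For $\eta\in[0,1]$, define

$$V_\eta(\theta)=\max_{M\in\mathcal E}\big\{f(M)-P(M)-\eta\operatorname{tr}(M\log M)\big\}.\tag{3}$$

We have $V_0\ge L$, and $0\le\operatorname{tr}(M\log M)\le n\log n$ on $\mathcal E$. Let $A(\theta)$ be the symmetric matrix with entries $\theta_{st}/2$ on edges and zero elsewhere. For $\eta>0$, put

$$q(c)=\eta\log c+\frac{3\tau}{2}\Big(\frac14-\frac1{1+3c}\Big).$$

This is an increasing concave bijection from $(0,\infty)$ to $\mathbb R$. Moreover $q(1)=0$, the function $c\,q(c)$ is convex, and

$$\eta\le c\,q'(c)\le2.\tag{4}$$

**Lemma 1 (Optimality conditions).** *For $\eta>0$, problem (3) has a unique maximizer $M=M(\theta)$. It is positive definite and $C^1$ in $\theta$. For some $\lambda\in\mathbb R^V$,*

$$q(M)=A(\theta)-\nabla P(M)-\operatorname{diag}(\lambda),\qquad\|q(M)\|_{\rm op}\le K.\tag{5}$$

*Proof.* The objective is strictly concave. At a singular matrix its derivative toward $I$ is $+\infty$, so the maximizer is positive definite. The identity in (5) is the stationarity condition. The Hessian in the off-diagonal variables is negative definite, so the implicit function theorem gives $C^1$ dependence.

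Now apply Jensen's inequality to the spectral measure of $M$ at node $s$, which has mean $M_{ss}=1$. Concavity of $q$ gives $-\lambda_s=q(M)_{ss}\le0$. Convexity of $c\,q(c)$ gives

$$0\le\big(q(M)M\big)_{ss}=\sum_t\big(A(\theta)-\nabla P(M)\big)_{st}M_{ts}-\lambda_s\le K-\lambda_s.$$

Thus $0\le\lambda_s\le K$, and $q(M)$ has bounded absolute row sums. $\square$

### 3.2 Response to a change of couplings

Let $c_1,\dots,c_n$ be the eigenvalues of $M$. From now on, indices $i,j$ refer to an eigenbasis of $M$, and $s,t$ to nodes. Define

$$\omega_{ij}=\frac{c_i-c_j}{q(c_i)-q(c_j)},\qquad Q(Z)=\sum_{i,j}\omega_{ij}Z_{ij}^2.$$

We claim that for symmetric $Z$,

$$K^{-1}\operatorname{tr}(MZ^2)\le Q(Z)\le\eta^{-1}\operatorname{tr}(MZ^2).\tag{6}$$

Note that $\operatorname{tr}(MZ^2)=\sum_{i,j}\frac12(c_i+c_j)Z_{ij}^2$. The upper bound follows from (4), since the logarithmic mean is at most the arithmetic mean. For the lower bound, let $c_i\ge c_j$. If $c_i\ge2c_j$, then $c_i-c_j\ge(c_i+c_j)/3$, while $q(c_i)-q(c_j)\le K$ by (5). Otherwise $\omega_{ij}\ge1/q'(c_j)\ge c_j/2\ge(c_i+c_j)/6$.

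Since $|M_{st}|\le 1$, we have $\operatorname{tr}(MZ^2)\le\sum_s(\sum_t|Z_{st}|)^2$, with equality for diagonal $Z$. Therefore

$$Q(Z)\le K\eta^{-1}\|Z\|_F^2\quad\text{for }Z\in\mathcal S,\qquad\|Z\|_F^2\le KQ(Z)\quad\text{for diagonal }Z.\tag{7}$$

Let $W(v)$ be the derivative of $q(M(\theta))$ in direction $v\in\mathbb R^E$, and let $W_e$ be the partial derivative in $\theta_e$. For $e=(s,t)$, write $M_e=M_{st}$.

**Lemma 2 (Response bounds).**

*(a) For every edge, $Q(W_e)\le\partial M_e/\partial\theta_e$.*

*(b) For every $v$, we have $W(v)\in\mathcal S$ and $\|W(v)\|_F\le K\eta^{-1}\|v\|_2$.*

*Proof.* Let dots denote derivatives in direction $v$, and write $W=W(v)$. Differentiating (5) gives

$$W=A(v)-H\dot M-\operatorname{diag}(\dot\lambda),\tag{8}$$

so $W\in\mathcal S$. By (M1), $\dot M_{ij}=\omega_{ij}W_{ij}$. Take the inner product of (8) with $\dot M$, whose entries $\dot M_{ss}$ vanish. Together with Cauchy–Schwarz, this yields

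$$Q(W)+\langle\dot M,H\dot M\rangle=\langle\dot M,A(v)\rangle\le\sqrt{Q(W)\,Q(A(v))}.\tag{9}$$

The equality in (9) proves (a).

By (9) and (7), both $Q(W)$ and $\langle\dot M,H\dot M\rangle$ are at most $Q(A(v))\le K\eta^{-1}\|v\|^2$. Hence $\|H\dot M\|_F^2\le K\eta^{-1}\|v\|^2$, and so $Q(H\dot M)\le K\eta^{-2}\|v\|^2$. Solving (8) for $\operatorname{diag}(\dot\lambda)$ and using (7) again gives

$$\|\dot\lambda\|^2\le KQ(\operatorname{diag}\dot\lambda)\le K\eta^{-2}\|v\|^2.$$

Each term on the right of (8) therefore has Frobenius norm at most $K\eta^{-1}\|v\|$. $\square$

### 3.3 Gauge symmetry

For $\sigma\in\{-1,+1\}^V$ and $z\in\mathbb R^E$, let $z^\sigma_{st}=\sigma_s\sigma_tz_{st}$. A matrix-valued function $F$ is *gauge covariant* if $F(z^\sigma)_{st}=\sigma_s\sigma_tF(z)_{st}$ for all $\sigma,s,t$. By (R3) and uniqueness, $M(\theta)$ is gauge covariant, and so is every spectral function of it. The next lemma is a version of the argument in [4].

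**Lemma 3 (Long-range entries are sensitive).** *Let $z$ be a standard Gaussian vector in $\mathbb R^E$, and let $F$ be gauge covariant and $C^1$ with bounded derivatives. If $\operatorname{dist}(s,t)\ge D$ for a positive integer $D$, then*

$$D\,\mathbb E[F_{st}^2]\le\sum_{e\in E}\mathbb E\big[(\partial F_{st}/\partial z_e)^2\big].$$

*Proof.* For $1\le a\le D$, let $E_a$ be the set of edges between nodes at distances $a-1$ and $a$ from $s$. Take $\sigma=-1$ exactly on the ball of radius $a-1$ around $s$. Covariance shows that $F_{st}$ is odd in the block of variables $(z_e)_{e\in E_a}$, so it has mean zero given the other variables. The Gaussian Poincaré inequality in this block gives $\mathbb E F_{st}^2\le\sum_{e\in E_a}\mathbb E(\partial F_{st}/\partial z_e)^2$. Now sum over the disjoint sets $E_a$. $\square$

### 3.4 The cost of regularization

**Theorem 1.** *For every graph of degree at most $\Delta$, all mixed couplings, and all $\tau,\eta\in[0,1]$,*

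$$\mathbb E\big[V_0(\theta)-V_\eta(\theta)\big]\le K\eta^{1/3}n.$$

**Remarks:** When $\kappa=\tau=0$, this is a statement about the entropically regularized Goemans–Williamson program, with a constant depending only on $\Delta$. This theorem is the only place where symmetry of the couplings is used.

**Proof of Theorem 1:**

*Step 1: smoothing the signs.* Condition on the magnitudes $w_e=|\theta_e|$, and write $\theta_e=w_e\operatorname{sign}(z_e)$ with $z$ standard Gaussian. Fix $\ell\ge1$. Let $\varphi$ be an odd $C^1$ function with $0\le\varphi'\le\ell$ that equals the sign function outside $[-2/\ell,2/\ell]$. Each $V_\eta$ is 1-Lipschitz in the $\ell_1$ norm of $\theta$. Replacing $\theta_e$ by $w_e\varphi(z_e)$ therefore changes $\mathbb E[V_0-V_\eta]$ by at most $Kn/\ell$.

We work with these smoothed couplings and with $\eta>0$. Then $M$ is a gauge covariant $C^1$ function of $z$ with bounded derivatives. Let $d_e=w_e\varphi'(z_e)\in[0,\ell]$. Lemma 2(a) and Gaussian integration by parts give

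$$\sum_e\mathbb E\big[d_e^2\,Q(W_e)\big]\le\ell\sum_e\mathbb E\frac{\partial M_e}{\partial z_e}=\ell\sum_e\mathbb E[z_eM_e]\le\ell|E|.\tag{10}$$

*Step 2: the top of the spectrum is insensitive.* For $y>0$, let

$$g_y(c)=\frac{(\sqrt c-e^{y/2})_+^2}{\sqrt c},\qquad F=g_y(M).$$

The function $g_y$ is $C^1$ and vanishes for $c\le e^y$. It satisfies

$$|g_y(c)-g_y(c')|\le|\sqrt c-\sqrt{c'}|,\qquad 0\le g_y(c)\le e^{-y/2}c,\qquad g_y(c)^2\ge\frac c{16}\ \text{ for }c\ge4e^y.\tag{11}$$

By (M1), the matrix $\partial F/\partial\theta_e$ has entries $\gamma_{ij}(W_e)_{ij}$, where

$$\gamma_{ij}=\frac{g_y(c_i)-g_y(c_j)}{q(c_i)-q(c_j)}.$$

Let $c_i\ge c_j$. Then $\gamma_{ij}=0$ unless $c_i>e^y$, and in that event there are two cases.

- If $c_j\le e^{y/2}$, then (4) gives $q(c_i)-q(c_j)\ge\eta y/2$. The squared numerator of $\gamma_{ij}$ is at most $c_i-c_j$. Hence $\gamma_{ij}^2\le2\omega_{ij}/(\eta y)$.
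- If $c_j>e^{y/2}$, then $|\gamma_{ij}|\le\dfrac{\sqrt{c_i}-\sqrt{c_j}}{\eta\log(c_i/c_j)}\le\dfrac{\sqrt{c_i}}{2\eta}$.

Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue above $e^{y/2}$. Define the positive semidefinite quadratic form $\beta(Z)=\operatorname{tr}(MZ\Pi Z)$ on $\mathcal S$. The two cases give

$$\Big\|\frac{\partial F}{\partial\theta_e}\Big\|_F^2\le\frac{2}{\eta y}\,Q(W_e)+\frac1{\eta^2}\,\beta(W_e).\tag{12}$$

Since $0\preceq\Pi\preceq e^{-y/2}M$, we have $|\Pi_{st}|\le e^{-y/2}$. Thus $\beta$ is at most $2e^{-y/2}$ on each element of the standard orthonormal basis of $\mathcal S$, and its trace is at most $Kne^{-y/2}$. The sum $\sum_e\beta(W_e)$ is the trace of $\beta$ pulled back by the linear map $v\mapsto W(v)$. By Lemma 2(b), it is at most $K\eta^{-2}ne^{-y/2}$.

Put $x=\ell/\eta\ge1$. Multiply (12) by $d_e^2$, sum over $e$, and use (10) and $\ell^2\eta^{-4}\le x^4$. This gives

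$$\sum_e\mathbb E\Big\|\frac{\partial F}{\partial z_e}\Big\|_F^2\le Kn\Big(\frac xy+x^4e^{-y/2}\Big).\tag{13}$$

*Step 3: the top of the spectrum has little mass.* Let $D=1+\lfloor y/(2\log\Delta)\rfloor$. At most $2n\Delta^{D-1}\le2ne^{y/2}$ ordered pairs of nodes are at distance less than $D$. By (11), $0\preceq F\preceq e^{-y/2}M$, so $F_{st}^2\le e^{-y}$. These pairs therefore contribute at most $2ne^{-y/2}$ to $\|F\|_F^2$. For the remaining pairs we apply Lemma 3 and (13). Since $1/D\le\min\{1,K/y\}$, we obtain

$$\mathbb E\operatorname{tr}\big[g_y(M)^2\big]\le Kn\Big(\frac x{y^2}+x^4e^{-y/2}\Big).\tag{14}$$

*Step 4: integration.* The last inequality in (11) implies that for all $c,Y>0$,

$$c\log c\le(Y+\log4)\,c+16\int_Y^\infty g_y(c)^2\,dy.$$

Take $Y=\sqrt x$ and sum over the eigenvalues. Since $\operatorname{tr}M=n$ and $x^4e^{-\sqrt x/2}$ is bounded, (14) gives

$$\mathbb E\operatorname{tr}(M\log M)\le Kn\sqrt{\ell/\eta}.\tag{15}$$

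The function $\eta\mapsto V_\eta$ is Lipschitz on $[0,1]$. For $\eta>0$ its derivative is $-\operatorname{tr}(M\log M)$, because the maximizer is unique. Integrating (15) with $\ell$ fixed bounds $\mathbb E[V_0-V_\eta]$ by $Kn\sqrt{\ell\eta}$ for the smoothed couplings. For the original couplings the bound is $Kn(\sqrt{\ell\eta}+1/\ell)$. Choose $\ell=\eta^{-1/3}$. $\square$

## 4 Local solution of the relaxation

We now convert the regularized optimizer into a local rule, and then enforce the linear constraints exactly.

### 4.1 Computing the regularized optimizer

Call a symmetric rule *nearly local* if, for every $\delta>0$, some symmetric local rule lies within $\delta\sqrt n$ of it in Frobenius norm on all inputs.

**Lemma 4.** *Fix $\Delta,k,r,\kappa,\tau$ and $\eta>0$. Then $M(\theta)^{1/2}$ is nearly local.*

*Proof.* Nearly local rules are closed under linear combinations, and under the map $\operatorname{Off}$ that sets the diagonal to zero. They are closed under $\nabla P$, which is Lipschitz and preserves locality. They are also closed under any Lipschitz function $h:\mathbb R\to\mathbb R$. To see this, use (M2) to pass to a local rule, whose spectrum lies in a fixed interval, and approximate $h$ uniformly on that interval by a polynomial.

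By (5), the spectrum of $M$ lies in a compact interval $J\subset(0,\infty)$ that does not depend on the input. Extend $q$ from $J$ to a $C^1$ function $\tilde q$ on $\mathbb R$ that is affine on each side of $J$. Its derivative lies in a fixed interval $[b_0,b_1]$ with $b_0>0$. Starting from $Z=I$, iterate

$$Z\ \longleftarrow\ Z+\frac1{b_1+K}\operatorname{Off}\big(A(\theta)-\nabla P(Z)-\tilde q(Z)\big).$$

This is gradient ascent on the symmetric matrices with unit diagonal. By (M1), the Hessian of its objective has eigenvalues in $[-b_1-K,-b_0]$. The iteration is therefore a contraction in Frobenius norm, with a factor independent of the input. By (5), its fixed point is $M$.

Every iterate is nearly local, and $\|M-I\|_F/\sqrt n$ is uniformly bounded. Hence $M$ is nearly local. Finally, the square root on $J$ extends to a Lipschitz function on $\mathbb R$. $\square$

### 4.2 Constraints on nearby nodes

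If $U$ and $U'$ have the same shape and unit rows, then

$$|f(UU^T)-f(U'U'^T)|\le(\Delta+1)\sqrt n\,\|U-U'\|_F.\tag{16}$$

For the linear term of $f$, use $|u_s\cdot u_t-u'_s\cdot u'_t|\le\|u_s-u'_s\|+\|u_t-u'_t\|$ and Cauchy–Schwarz. For the determinant, use (M3) and the fact that $a\mapsto\frac12\log(1+3a^2)$ is 1-Lipschitz. The argument for the linear term also proves (16) for $P$, with $K$ in place of $\Delta+1$.

**Lemma 5.** *Fix $\Delta,k,\tau,r$ and $\delta\in(0,1)$. There is a local rule $N$ with values in $\mathcal E$ such that $N_S$ is realizable for every $r$-cluster $S$. For all graphs of degree at most $\Delta$ and all mixed couplings, it satisfies*

$$\mathbb Ef(N)\ge\mathbb EL-4\Delta\delta n.$$

*Proof.* Set $\kappa=k\Delta/(\delta^2p(\delta))$. By Theorem 1, choose $\eta>0$ so that $\mathbb E[V_0-V_\eta]\le\delta n$. The maximizer $M$ of (3) satisfies $f(M)\ge V_\eta$, so $\mathbb Ef(M)\ge\mathbb EL-\delta n$. Comparing $M$ with $I$ in (3) and using (2) gives $P(M)\le\Delta n/2$.

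By Lemma 4, approximate $M^{1/2}$ by a local rule. Normalize its rows, replacing a zero row by the corresponding coordinate vector, and call the result $U$. Since $M^{1/2}$ has unit rows, normalization at most doubles the error. By (16), if the approximation is accurate enough, then $N'=UU^T$ satisfies

$$f(N')\ge f(M)-\delta n,\qquad P(N')\le\Delta n.$$

Call a cluster $S$ *violated* if $\langle B,N'_S\rangle>1+\delta$ for some $B\in\mathcal B_S$, and call a node *bad* if it lies in a violated cluster. Each violated cluster contributes at least $\kappa p(\delta)$ to $P(N')$, so at most $\delta^2n$ nodes are bad.

Replace the rows and columns of the bad nodes by those of the identity, obtaining a local rule $N''$. This amounts to replacing the bad rows of $U$ by orthonormal vectors in new coordinates. By (16), it costs at most $\sqrt2(\Delta+1)\delta n$.

Finally let $N=(N''+\delta I)/(1+\delta)$. By concavity and (2), this costs at most $\delta\Delta n/2$. The four losses sum to at most $4\Delta\delta n$.

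In any cluster $S$, the nodes that are not bad form a cluster $S'$ that is not violated. By (R3), $N_{S'}$ is realizable. The matrix $N_S$ is the direct sum of $N_{S'}$ and an identity matrix, so it is realizable too. $\square$

### 4.3 Constraints on all subsets

The rule of Lemma 5 may have range much larger than $r$, and so may violate constraints at intermediate distances. We deal with this by averaging rules at separated scales.

**Theorem 2.** *Fix $\Delta,k\ge2$, $\tau\in[0,1]$ and $\varepsilon>0$. There are a local rule $\widehat M$ and a constant $c>0$ with the following properties. On every input, $\widehat M\in\mathrm{OUT}_k$. For every graph of degree at most $\Delta$ and all mixed couplings,*

$$\mathbb E\big[L(\theta)-f(\widehat M)\big]\le\varepsilon n,\qquad\mathbb P\big[L(\theta)-f(\widehat M)>2\varepsilon n\big]\le e^{-cn}.$$

**Remarks:** The rule depends neither on $n$ nor on the law of the couplings. It performs a bounded amount of work per node, although its output satisfies the constraints on all $\binom nk$ subsets exactly.

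**Proof of Theorem 2:**

Let $m=\binom k2$, $\delta=\varepsilon/(8\Delta)$ and $T=\lceil m^2\Delta/\varepsilon\rceil$. Set $R_0=1$. For $a=1,\dots,T$, let $N^a$ be the rule of Lemma 5 with $r=kR_{a-1}$. Choose $R_a>R_{a-1}$ so that $N^a$ vanishes at distances above $R_a$. Define

$$\widehat M=\frac{N^1+\dots+N^T+m^2I}{T+m^2}.$$

This is a local rule with values in $\mathcal E$.

To prove feasibility, fix $S$ with $|S|\le k$. Call an index $a$ *exceptional* if some pairwise distance in $S$ lies in $(R_{a-1},R_a]$. These intervals are disjoint, so at most $m$ indices are exceptional.

Suppose that $a$ is not exceptional. Join two nodes of $S$ when their distance is at most $R_{a-1}$. Each connected component is a $kR_{a-1}$-cluster, and distinct components are at distance greater than $R_a$. Hence $N^a_S$ is a direct sum of realizable matrices, and is realizable.

If $a$ is exceptional, then $(N^a_S+mI)/(m+1)$ is realizable by (R2). The exceptional indices use at most $m^2$ copies of $I$ in total. Thus $\widehat M_S$ is a convex combination of realizable matrices, and $\widehat M\in\mathrm{OUT}_k$.

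Concavity and (2) give

$$f(\widehat M)\ge\frac1T\sum_{a=1}^Tf(N^a)-\frac{m^2\Delta n}{2T},$$

so the bound in expectation follows from Lemma 5.

Changing one coupling changes $L$ by at most $2$. It changes a bounded number of entries of $\widehat M$, and the entries of $\nabla f$ are bounded on $\mathcal E$. Hence it changes $f(\widehat M)$ by at most a constant. The bounded differences inequality [10] gives the tail bound. $\square$

## 5 Connection to local limits of graphs

A sequence of graphs *converges locally* [2] if, for every $R$, the law of the ball of radius $R$ around a uniformly random node converges.

**Corollary 1 (The value is local).** *Fix $\Delta,k$ and $\tau$. For every $\varepsilon>0$, there are a radius $R$ and a bounded function $\psi$ of rooted balls with couplings such that, for all graphs of degree at most $\Delta$ and all mixed couplings,*

$$\mathbb E\,\Big|L(\theta)-\sum_{s\in V}\psi\big(\operatorname{Ball}_R(s)\big)\Big|\le2\varepsilon n.$$

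*Consequently, suppose that the graphs converge locally, that $n\to\infty$, and that the couplings are i.i.d. from a fixed symmetric law on $[-1,1]$. Then $L(\theta)/n$ converges in probability to a constant that depends on the graphs only through their local limit.*

*Proof.* The quantity $f(\widehat M)$ is the trace of $A(\theta)\widehat M+\frac\tau2\log(I+3\widehat M)$. The spectrum of $\widehat M$ lies in a fixed interval, on which we approximate $c\mapsto\log(1+3c)$ within $\varepsilon$ by a polynomial. The diagonal entries of the resulting local rule define $\psi$.

Along a locally convergent sequence, the expectation of $n^{-1}\sum_s\psi$ converges to a number determined by the limit. Since $\varepsilon$ is arbitrary, the same holds for $\mathbb EL/n$. Finally, $L/n$ concentrates by the bounded differences inequality. $\square$

The corollary applies, for example, to the Cayley graphs of $\mathrm{SL}_3(\mathbb Z/p\mathbb Z)$ generated by the elementary matrices. These are expanders with short cycles through every node, so neither cutting them into small pieces nor comparing them with a tree is possible.

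The next result shows that symmetry is needed. It uses the repulsive ensemble of [14].

**Proposition 1 (Repulsive couplings).** *Let the couplings be i.i.d. uniform on $[-1,0]$. There are two sequences of 30-regular graphs with the same local limit whose values of $\mathbb EL/n$ differ by more than $1/3$, for every $k\ge2$ and $\tau\in[0,1]$.*

*Proof.* There are 30-regular graphs of arbitrarily large girth whose adjacency eigenvalues are all at least $-2\sqrt{29}$ [9]. On such a graph, every $M\in\mathcal E$ satisfies $-\frac12\sum_{(s,t)\in E}M_{st}\le\frac12\sqrt{29}\,n$. Also, $\mathbb E\sum_e|\theta_e+\frac12|=15n/4$, and the determinant term of $f$ is at most $n\log2$. Hence

$$\mathbb EL/n\le\tfrac12\sqrt{29}+\tfrac{15}4+\log2<7.14.$$

The bipartite double covers have the same local limit, namely the 30-regular tree. On them, take $M=\mathbf x\mathbf x^T$, where $\mathbf x$ encodes the bipartition. This gives $\mathbb EL/n\ge15/2$. $\square$

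Since the arguments after Section 3 use symmetry only through Theorem 1, both theorems fail for this ensemble.

## 6 Discussion

For spin glasses on graphs of bounded degree, the log-determinant relaxation is a local computation, up to an arbitrarily small error per node. This remains true at zero temperature and under consistency constraints of any fixed order. For repulsive couplings, the same relaxation detects global structure such as bipartiteness.

The results have several limitations. They concern near-optimal solutions of the relaxation, and do not say that its exact optimizer is local or that it is close to the true log partition function. The radius produced by the proof is very large, even though the rate in Theorem 1 is polynomial. External fields are not covered, because a gauge transformation then also changes the fields inside a ball, and the proof of Lemma 3 breaks down. Finally, we do not know whether Theorem 2 holds for the higher-order moment matrices of Lasserre's hierarchy, which are also discussed in [14].

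## A Realizable matrices

Convex combinations are realized by mixtures. For a direct sum, realize the blocks independently, and multiply each block by its own independent uniform sign. This proves (R1).

Under the hypothesis of (R2), the function $2^{-|S|}\big(1+\sum_{s<t}M_{st}x_sx_t\big)$ is a probability distribution with second moments $M$.

The realizable matrices form the convex hull of the finitely many matrices $\mathbf x\mathbf x^T$. By (R2), this polytope contains $I$ in its interior, relative to the symmetric matrices with unit diagonal. Each facet therefore has a unique description $\langle B,M\rangle\le1$ with $B$ symmetric and zero on the diagonal. Relabelings and sign changes preserve the polytope and fix $I$, so they permute these descriptions. This proves (R3).
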